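# Penalty method with slowly increasing parameters for binary quadratic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods are often expected to find better minimizers when the penalty parameter is increased slowly. We prove a quantitative form of this expectation for the minimization of $-\frac12x^TWx$ over $\{-1,1\}^n$, with or without the constraint $\sum_i x_i=0$. The matrix $W$ is assumed to have small entries, rows of nearly unit norm, and either random signs or no short cycles with negative product. The penalty parameter is negative and is raised towards zero by dividing it by $\gamma>1$. The subproblems may be handled by any descent solver that stops at approximate second-order points.

With an explicit penalty function, the final value is at most $-(\kappa/\gamma-\varepsilon)n$, where $\kappa=0.7627\ldots$. The order $1/\gamma$ cannot be improved in the worst case. For Gaussian matrices the global minimum is asymptotic to $-P_*n$, where numerically $P_*\approx0.7632$. Under the no-overlap-gap hypothesis of spin glass theory, a variant of the method reaches $P_*$ up to any prescribed error.

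As a consequence, every $d$-regular graph, with $d$ large and $n$ even and large in terms of $d$, has a bisection with at most $n\big(d/4-(\kappa-\varepsilon)\sqrt d/2\big)$ edges. No girth assumption is needed. Under the same hypothesis, random regular graphs are asymptotically the hardest regular graphs to bisect.

**Key words:** Penalty methods, penalty parameters, binary quadratic programming, second-order conditions, minimum bisection, Parisi constant.

**AMS Subject Classification:** 90C30, 90C27, 65K05, 05C35.

## 1 Introduction

We study the problem

$$\text{Minimize } f(x)=-\tfrac12x^TWx\quad\text{subject to}\quad x_i^2=1\ (i=1,\dots,n),\quad x\in\Omega, \tag{1}$$

where $W$ is symmetric with zero diagonal. The set $\Omega$ is either the box $[-1,1]^n$ or, for even $n$, its intersection with the hyperplane $\mathbf 1^Tx=0$. We call the latter the *balanced case*. Maximum cut and minimum bisection have this form.

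A penalty method treats (1) through the subproblems

$$\text{Minimize } L_\rho(x)=f(x)+\rho\,\Phi(x)\quad\text{subject to}\quad x\in\Omega, \tag{2}$$

where $\Phi\ge0$ vanishes exactly at the binary points. The classical choice [20] is $\Phi_0(x)=\sum_i(1-x_i^2)$.

Since $f$ is affine in each variable, its minimum over the box is already attained at a vertex. The useful parameters are therefore negative, as in graduated nonconvexity and related smoothing methods [6, 17]. We start from $\rho_1\le-1$ and set $\rho_{k+1}=\rho_k/\gamma$. Equivalently, one may use the objective $f+\rho_1\Phi$, which agrees with $f$ on the feasible set, and the nonnegative parameters $\rho_k-\rho_1$.

Birgin and Martínez [5] studied Augmented Lagrangian methods in which subproblems may be left unsolved and penalty parameters may decrease. In Section 3.1 of their paper they ask whether the increasing factor 2 could be better than the customary 10. The two rules were about equally robust in their tests. Still, the slow rule won in 11 of the 17 problems in which both converged to clearly different values. Convergence theory cannot decide such a question, because it certifies stationarity and does not compare objective values.

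We answer the analogous question for (2), which involves no multipliers, on the class of matrices given by Assumption A below. This class includes dense random matrices, the bisection problem on all sufficiently large regular graphs of large degree, and the maximum cut problem on regular graphs of large degree without short odd cycles. Up to an arbitrarily small error, we obtain the following bounds on the final gain $-f/n$.

- With $\Phi_0$ and an additional expansion condition, the gain is at least $(\gamma+1)/(\gamma^2+\gamma+1)$ (Theorem 2.1).
- With an explicit nonseparable penalty function, the gain is at least $\kappa/\gamma$ (Theorem 2.2), where
$$\kappa=\frac2\pi\int_0^1(1-s^2)^{-1/4}\,ds=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627\ldots. \tag{3}$$
- For $\gamma\ge2$ and either function, the gain can be as small as $3/(2\gamma)$, even if every subproblem is solved to a strict local minimizer (Theorem 3.1).
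- Under the no-overlap-gap hypothesis, a penalty whose shape also changes slowly gives the Parisi constant $P_*\approx0.7632$ (Theorem 2.3 and Lemma 3.1). For Gaussian matrices this is the limiting gain of the global minimizer.

For Gaussian matrices, the value $P_*$ was first reached by the message passing algorithm of Montanari [16], under a no-overlap-gap hypothesis; see also [10]. Subag [21] used negative curvature steps for spherical spin glasses. Jekel, Sandhu and Shi [15], whose method is the closest to ours, used randomized curvature steps on the cube, with a correction related to the generalized TAP free energy [7]. The analyses in [10, 15, 16] follow the distribution of the iterates of one particular random process. Here the iterates are chosen by an arbitrary solver, and $W$ need not be random.

This difference yields new results on graphs. Alon [3] proved that every large $d$-regular graph has a bisection with at most $n(d/4-c\sqrt d/2)$ edges, for some absolute $c>0$. Random regular graphs rule out any $c>P_*$ [9]. El Alaoui, Montanari and Sellke [11] attained $P_*$, under the no-overlap-gap hypothesis, for locally treelike graphs. We remove the restriction to such graphs. Without any hypothesis, we show that the best asymptotic constant in Alon's theorem lies between $\kappa$ and $P_*$.

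Section 2 contains the algorithms and their guarantees. Section 3 treats the increasing factor, random problems and graphs. Section 4 gives conclusions.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\rm Fro}$ the Frobenius norm. Products, powers and scalar functions of vectors are taken componentwise. Eigenvalues are listed in decreasing order. We write $M_F$ for the principal submatrix of $M$ indexed by $F$, and $t_+=\max\{t,0\}$. Throughout,
$$S_{ij}=W_{ij}^2,\qquad Q(w)=\sum_iw_i\sqrt{(Sw^2)_i}\quad(w\in\mathbb R^n_+).$$

## 2 Algorithms

For $x\in\Omega$, let $F(x)=\{i:|x_i|<1\}$ be the set of free variables. Let $V(x)$ be the space of vectors $y$ supported on $F(x)$ that, in the balanced case, also satisfy $\mathbf 1^Ty=0$.

**Algorithm 2.1**

Let $\Phi$, $\rho_1\le-1$, $\gamma>1$ and $\theta\in(0,1/2]$ be given. Set $x^0=0$ and $k\leftarrow1$.

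**Step 1.** Compute $x^k\in\Omega$ such that
$$L_{\rho_k}(x^k)\le L_{\rho_k}(x^{k-1}), \tag{4}$$
$$y^T\nabla^2L_{\rho_k}(x^k)\,y\ge-\theta\|y\|^2\quad\text{for all }y\in V(x^k). \tag{5}$$

**Step 2.** If $|\rho_k|>\theta$, set $\rho_{k+1}=\rho_k/\gamma$, $k\leftarrow k+1$, and go to Step 1.

**Step 3.** (*Rounding.*) Starting from $x^k$, repeat the following while free variables remain. Take the direction $e_i$ with $i$ free or, in the balanced case, $e_i-e_j$ with $i\ne j$ free. Orient it so that the derivative of $f$ is nonpositive, and move until a variable reaches a bound. Return the final point $\hat x$.

**Remark.** In the balanced case there cannot be exactly one free variable, because $n$ is even. Thus $\hat x$ is feasible for (1).

Every local minimizer of (2) satisfies (5). No first-order test is imposed, so all iterations may be incomplete in the sense of [5]. If (5) fails, a short step along a suitably oriented negative curvature direction either fixes a variable or decreases $L_{\rho_k}$ by an amount determined by $\theta$ and a bound on third derivatives. For the functions used below, with fixed parameters, polynomially many such steps complete Step 1.

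The first lemma gives the cost of each increase of the penalty parameter.

**Lemma 2.1.** *Assume that $S_{ij}\le\theta$ for all $i,j$ and that $\Phi\le\Phi(0)$ on $\Omega$. Let $N$ be the last iteration and put $\rho_{N+1}=0$. Then, for $1\le j\le N$,*
$$f(\hat x)\le\rho_j\Phi(0)+\sum_{k=j}^N(\rho_{k+1}-\rho_k)\Phi(x^k)+4\sqrt\theta\,n. \tag{6}$$

*Proof.* By (4),
$$L_{\rho_{k+1}}(x^k)\le L_{\rho_k}(x^{k-1})+(\rho_{k+1}-\rho_k)\Phi(x^k).$$
Add these inequalities, using $L_{\rho_1}(x^0)=\rho_1\Phi(0)$ and $L_{\rho_{N+1}}=f$. For $k<j$, bound $\Phi(x^k)$ by $\Phi(0)$. This shows that $f(x^N)$ is at most the sum of the first two terms of (6).

Step 3 makes at most $n$ moves, each with step size $|t|\le2$. The quadratic part of the change in $f$ is $0$ or $W_{ij}t^2$, so each move increases $f$ by at most $4\sqrt\theta$. □

We must therefore bound the infeasibility of points that satisfy (5). We do so for the following matrices.

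**Assumption A$(\theta,\ell)$.** For all $i,j$ we have $S_{ij}\le\theta$ and $|(S\mathbf 1)_i-1|\le\theta$. Moreover, one of the following holds.

**(a)** The product of the entries of $W$ along every closed walk of length at most $\ell$ is nonnegative. In the balanced case, also $\|W\|^\ell\le n$.

**(b)** The magnitudes $|W_{ij}|$ are fixed. A symmetric matrix $W^0$ is obtained by giving them independent uniform signs for $i<j$. Then $W$ arises from $W^0$ by arbitrary sign changes with $\|W-W^0\|_{\rm Fro}^2\le\theta n$.

In case (b), our statements hold with probability at least $1-e^{-n}$, simultaneously for all such sign changes and all runs of the algorithm. Since $\theta\le1/2$, the assumption gives
$$\tfrac12\le(S\mathbf 1)_i\le2,\qquad\|S\|\le2,\qquad\|S\|_{\rm Fro}^2\le2\theta n,\qquad n\ge\frac1{2\theta}. \tag{7}$$

The next lemma says that a diagonal matrix can dominate $W$ only if its weighted averages are large. It is a weighted form of the Alon–Boppana bound [18], and it is related to Plefka's stability condition [19]. Its proof uses the classical count of tree-like walks that underlies the quadratic vector equation of random matrix theory [2].

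**Lemma 2.2.** *Let $K\ge1$ and $\varepsilon>0$. There exists $\ell$ such that the following holds under A$(\theta,\ell)$, for all sufficiently small $\theta$.*

*Let $F\subset\{1,\dots,n\}$ and $D\in[-K,K]^F$ be arbitrary. Let $H$ be any symmetric matrix indexed by $F$ with $\|H\|\le K$ and $\|H\|_{\rm Fro}^2\le K\theta n$. Suppose that*
$$y^T(\operatorname{Diag}D+H-W_F)\,y\ge0 \tag{8}$$
*for all $y\in\mathbb R^F$ (with $\mathbf 1^Ty=0$ in the balanced case). Then every $w\in[0,1]^n$ supported on $F$ satisfies*
$$\sum_{i\in F}w_i^2D_i\ge2Q(w)-\varepsilon n. \tag{9}$$

*Proof.* Put $b=K+\varepsilon/2$. Choose $J$ such that $9b\sum_{k>J}(K/b)^k\le\varepsilon/2$, and let $\ell=2J+3$. Below, $C$ denotes constants that depend only on $K$ and $\ell$.

Set $\alpha_i=K-D_i\in[0,2K]$ and $X=\operatorname{Diag}\alpha+W_F$. Define nonnegative vectors $a_k\in\mathbb R^F$ by
$$a_0=\mathbf 1,\qquad a_{k+1}=\alpha\,a_k+\sum_{p+q=k-1}(S_Fa_p)\,a_q, \tag{10}$$
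where $p,q\ge0$. The first three parts of the proof establish
$$\mathbf 1^Ta_k\le9nK^k\qquad(k\le\ell). \tag{11}$$

*Comparison with closed walks.* A *tour* of length $k$ is the depth-first traversal of a rooted ordered tree, with pauses inserted so that it has $k$ steps. There are at most $3^k$ tours. Label the vertices of the tree by elements of $F$. Give the labeled tour a weight with one factor $S_{ij}$ for each edge labeled $ij$, and one factor $\alpha_i$ for each pause at a vertex labeled $i$.

A nonempty tour starts either with a pause or with an excursion into the first subtree. Hence, by (10), $(a_k)_i$ is the total weight of the labeled tours of length $k$ whose root has label $i$.

Labelings that are not injective contribute at most $C\theta$ to $(a_k)_i$. To see this, fix a tour and two vertices that are to have equal labels, and sum over the labels in reverse order of first visit. Each pause gives a factor at most $2K$. Each nonroot vertex gives a factor at most $2$, except for the later vertex of the pair. Its label is forced, so it gives at most $\theta$.

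An injectively labeled tour is determined by the closed walk that it traces in $F$. Its weight is the product of the entries of $X$ along that walk. In case (a), all closed walks of length $k\le\ell$ have nonnegative product, so
$$\mathbf 1^Ta_k\le\operatorname{tr}X^k+C\theta n,\qquad\operatorname{tr}X^\ell\ge0. \tag{12}$$

In case (b), let $W'$ be an independent copy of $W^0$ and put $X'=\operatorname{Diag}\alpha+W'_F$, with $F$ and $D$ held fixed. Every closed walk has nonnegative expected product. Therefore (12) holds with $\mathbb E\operatorname{tr}(X')^k$ in place of $\operatorname{tr}X^k$.

*Proof of (11) in case (a).* By (8) and the Courant–Fischer theorem,
$$\lambda_{j+1}(X)\le K+\lambda_j(H)\qquad(j\ge1). \tag{13}$$
Also $\lambda_1(X)\le2K+n^{1/\ell}$. In the balanced case this follows from $\|W\|^\ell\le n$, and otherwise from (8). Since $\sum_j|\lambda_j(H)|\le n\sqrt{K\theta}$ and $n\ge1/(2\theta)$, for small $\theta$ we obtain
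$$\sum_j\lambda_j(X)_+^\ell\le(2K+n^{1/\ell})^\ell+nK^\ell+C\sqrt\theta\,n\le4nK^\ell. \tag{14}$$
As $\ell$ is odd and $\operatorname{tr}X^\ell\ge0$, it follows that $\sum_j|\lambda_j(X)|^\ell\le8nK^\ell$. Hölder's inequality gives $\operatorname{tr}X^k\le8nK^k$ for $k\le\ell$. Now (12) gives (11).

*Proof of (11) in case (b).* Let $\delta>0$ be a constant to be fixed below, and define
$$h(M)=\sum_j\lambda_j(M_F-\operatorname{Diag}D)_+.$$
This function is convex and $\sqrt n$-Lipschitz in the Frobenius norm. Thus $h(W^0)$ is a convex $\sqrt{2\theta n}$-Lipschitz function of the signs. Talagrand's inequality [22] gives
$$\mathbb P\big(|h(W^0)-\mathbb Eh(W')|>\delta n\big)\le c_1e^{-c_2\delta^2n/\theta},$$
with absolute constants $c_1,c_2>0$.

Changing $D$ by $\delta$ in the maximum norm changes $h$ by at most $\delta n$. Take a union bound over at most $(2K/\delta+3)^n$ pairs $(F,D)$ with $D$ on a grid. For small $\theta$, with probability at least $1-e^{-n}$, we have $\mathbb Eh(W')\le h(W^0)+3\delta n$ for all $F$ and $D$.

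Now suppose that (8) holds. Then so does (13). Using $\|W\|\le\sqrt{2n}$, for small $\theta$ we get
$$h(W^0)\le h(W)+\sqrt\theta\,n\le K+\sqrt{2n}+n\sqrt{K\theta}+\sqrt\theta\,n\le\delta n.$$
Hence $\mathbb Eh(W')\le4\delta n$.

For symmetric matrices $M_e$ of order at most $n$ and independent uniform signs $\sigma_e$, the matrix Khintchine inequality [24] states that
$$\mathbb E\operatorname{tr}\Big(\sum_e\sigma_eM_e\Big)^{2\ell}\le n\,(2\ell-1)!!\,\Big\|\sum_eM_e^2\Big\|^\ell.$$
For $W'_F$ we have $\sum_eM_e^2=\operatorname{Diag}(S_F\mathbf 1)$. Therefore $\mathbb E\operatorname{tr}(X')^{2\ell}\le Cn$.

For every $A\ge K$ and every real $\lambda$,
$$\lambda_+^\ell\le K^\ell+\ell A^{\ell-1}(\lambda-K)_++\lambda^{2\ell}/A^\ell.$$
Consequently,
$$\mathbb E\sum_j\lambda_j(X')_+^\ell\le n\big(K^\ell+4\ell A^{\ell-1}\delta+C/A^\ell\big).$$
Choose $A$ large and then $\delta$ small, both depending only on $K$ and $\ell$, so that the right side is at most $4nK^\ell$. The argument that follows (14), applied in expectation, proves (11).

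*Conclusion.* Define
$$g=\sum_{k=0}^Jb^{-k-1}a_k,\qquad r=\sum_{k=J+1}^{2J+2}b^{-k}a_k.$$
Multiply (10) by $b^{-k-1}$, add over $0\le k\le2J+1$, and discard nonnegative terms on the right. We obtain
$$bg-\mathbf 1+r\ge\alpha g+(S_Fg)\,g.$$
Since $g_i\ge1/b$ and $b-\alpha_i=D_i+\varepsilon/2$, this gives
$$D_i\ge\frac1{g_i}+(S_Fg)_i-\frac\varepsilon2-br_i.$$
By (11) and the choice of $J$, we have $b\,\mathbf 1^Tr\le\varepsilon n/2$. Multiply by $w_i^2$, add, and use the symmetry of $S$:
$$\sum_{i\in F}w_i^2D_i\ge\sum_{i\in F}\Big(\frac{w_i^2}{g_i}+g_i(Sw^2)_i\Big)-\varepsilon n\ge2Q(w)-\varepsilon n.\qquad\square$$

We first apply the lemma to the classical penalty. The extra condition in the next theorem holds for large matrices with off-diagonal entries $\pm n^{-1/2}$, and for good expanders of large degree.

**Theorem 2.1.** *For every $\varepsilon>0$ there exist $\theta$ and $\ell$ with the following property. Assume A$(\theta,\ell)$ and $\|S-\mathbf 1\mathbf 1^T/n\|\le\theta$. Then every run of Algorithm 2.1 with $\Phi=\Phi_0$, $\rho_1=-1$ and any $\gamma>1$ satisfies*
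$$f(\hat x)\le-\Big(\frac{\gamma+1}{\gamma^2+\gamma+1}-\varepsilon\Big)n.$$

*Proof.* Let $F=F(x^k)$ and $\varphi=|F|/n$, and let $w$ be the indicator vector of $F$. We have $\|Sw-\varphi\mathbf 1\|\le\theta\sqrt n$. Since $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$, it follows that $Q(w)\ge(\varphi^{3/2}-\sqrt\theta)n$.

By (5), Lemma 2.2 applies with $D_i=2|\rho_k|$, $H=\theta I$ and any prescribed error $\delta$. It gives
$$\varphi(\sqrt\varphi-|\rho_k|)\le\sqrt\theta+\delta/2.$$
For small $\delta$ and $\theta$, this implies $\Phi_0(x^k)\le\varphi n\le(\rho_k^2+\varepsilon/2)n$. Finally,
$$\sum_{k=1}^N(\rho_{k+1}-\rho_k)\rho_k^2\le\frac{1-\gamma^{-1}}{1-\gamma^{-3}}+\theta^3=\frac{\gamma^2}{\gamma^2+\gamma+1}+\theta^3.$$
The result follows from (6) with $j=1$. □

As $\gamma\to1$ the guaranteed gain tends to $2/3$. This exceeds the gain $2/\pi$ obtained on Gaussian matrices by rounding the leading eigenvector [1].

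To go further, we build a penalty function whose own curvature matches the right side of (9). For scalar functions $u$ and $v>0$, put
$$R_{u,v}(x)=\sum_iu(x_i)\sqrt{q_i},\qquad q=Sv(x).$$

**Lemma 2.3.** *Assume (7). Let $u,v\in C^2[-1,1]$ with $v>0$. Suppose that $1/v$, $u$, $v$ and the first two derivatives of $u$ and $v$ are bounded in absolute value by $M$. Then $\nabla^2R_{u,v}(x)=\operatorname{Diag}\Delta+H$, where*
$$\Delta_i=u''(x_i)\sqrt{q_i}+v''(x_i)\sum_j\frac{S_{ij}\,u(x_j)}{2\sqrt{q_j}}. \tag{15}$$
*For a constant $C$ that depends only on $M$, we have $|\Delta_i|\le C$, $\|H\|\le C$ and $\|H\|_{\rm Fro}^2\le C\theta n$. Moreover, for every scalar function $w$,*
$$\sum_iw(x_i)^2\Delta_i=\frac{d}{dh}\,R_{u+hw^2u'',\;v+hw^2v''}(x)\Big|_{h=0}. \tag{16}$$

*Proof.* Differentiation gives (15) and
$$H=A_1SA_2+A_2SA_1+A_2SA_3SA_2,$$
where $A_1,A_2,A_3$ are diagonal with entries $u'(x_i)/(2\sqrt{q_i})$, $v'(x_i)$ and $-u(x_i)/(4q_i^{3/2})$. The bounds follow from (7). Identity (16) follows from (15) by exchanging the sums over $i$ and $j$. □

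These bounds persist, with another constant, when we integrate against a fixed finite measure, pass to a principal submatrix, or add $\theta I$ to $H$. For penalties built from $R_{u,v}$, condition (5) therefore has the form (8).

We now define the penalty function. Fix $Z\ge2$ and let $\beta=\int_0^Ze^{-t^2/2}dt$, so that $1\le\beta^2\le\pi/2$. To $\xi\in[-1,1]$ associate $z\in[-Z,Z]$ by
$$\xi=\frac1\beta\int_0^ze^{-t^2/2}\,dt.$$
Set $u(\xi)=e^{-z^2/2}$, $v_s(\xi)=e^{-z^2/(1+s)}$ and $\omega(s)=(1-s^2)^{-1/4}$. With $z_i$ associated to $x_i$, define
$$\Psi(x)=\frac1{\beta^2}\int_0^1\omega(s)\sum_ie^{-z_i^2/2}\Big(\sum_jW_{ij}^2\,e^{-z_j^2/(1+s)}\Big)^{1/2}ds,\qquad\Phi_Z=\Psi-\Psi(\mathbf 1). \tag{17}$$
The functions $u$ and $v_s$ are smooth, positive, even and strictly decreasing in $|\xi|$. Hence $0\le\Phi_Z\le\Phi_Z(0)$, and $\Phi_Z$ vanishes exactly at the binary points.

**Theorem 2.2.** *For every $\varepsilon\in(0,1)$ there exist $Z$, $\theta$ and $\ell$ with the following property. Under A$(\theta,\ell)$, every run of Algorithm 2.1 with $\Phi=\Phi_Z$, any $\rho_1\le-1$ and any $\gamma>1$ satisfies*
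$$f(\hat x)\le-\Big(\frac\kappa\gamma-\varepsilon\Big)n.$$

*Proof.* Put $\mu=Z^2e^{-Z^2/4}$. Note that $u(1)\le\mu$ and $\int_0^1\omega=\pi\kappa/2<1.2$.

Fix $x\in\Omega$ and write $u_i=u(x_i)$ and $r(s)=R_{u,v_s}(x)$. Since $v_0=u^2$, we have $r(0)=Q(u(x))$. Let $\Delta(s)$ be the vector (15) for the pair $(u,v_s)$, and set
$$D=-\beta^{-2}\int_0^1\omega(s)\Delta(s)\,ds.$$

*An identity.* For any function $h$ of $\xi$, the chain rule gives $\beta^{-2}u^2h''=h_{zz}+zh_z$. In particular,
$$\beta^{-2}u^2u''=-u,\qquad\beta^{-2}u^2v_s''=2(1-s)\,\partial_sv_s-\frac{2v_s}{1+s}. \tag{18}$$
The function $R_{u,v}$ is linear in $u$ and homogeneous of degree $1/2$ in $v$. So (16), with $w=u/\beta$, gives
$$\beta^{-2}\sum_iu_i^2\Delta_i(s)=2(1-s)\,r'(s)-\frac{2+s}{1+s}\,r(s).$$
Furthermore,
$$\frac d{ds}\big[2(1-s)\omega(s)\big]=-\frac{2+s}{1+s}\,\omega(s). \tag{19}$$
Multiplying by $\omega$ and integrating, we obtain
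$$\sum_iu_i^2D_i=-\big[2(1-s)\omega(s)r(s)\big]_{s=0}^{s=1}=2r(0). \tag{20}$$

*Variables at their bounds.* Let $F=F(x)$ and $i\notin F$. By (18), $u''(x_i)\le0$ and $\beta^{-2}u_i^2v_s''(x_i)\le2Z^2v_s(1)$. Also $(Sv_s(x))_j\ge v_s(1)/2$ for all $j$. Hence (15) gives
$$-u_i^2D_i\le\int_0^1\omega(s)\,2\sqrt2\,Z^2\sqrt{v_s(1)}\,ds\le4\mu. \tag{21}$$
Let $w_i=u_i$ for $i\in F$, and $w_i=0$ otherwise. Since $0\le u_i-w_i\le\mu$,
$$Q(w)\ge r(0)-3\mu n. \tag{22}$$

*Second-order points are almost feasible.* Suppose that $x$ satisfies (5) with a parameter $\rho\in(-1,0)$. By Lemma 2.3, condition (8) holds with diagonal $|\rho|D$ and a constant $K$ that depends only on $Z$. Choose $\ell$ and $\theta$ so that Lemma 2.2 holds with error $\mu$. By (20)–(22),
$$2|\rho|\,r(0)+4\mu n\ \ge\ |\rho|\sum_{i\in F}u_i^2D_i\ \ge\ 2r(0)-7\mu n.$$
Thus $(1+\rho)\,r(0)\le6\mu n$.

Since $v_s\le u\le1$, two applications of the Cauchy–Schwarz inequality give
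$$r(s)\le\sum_iu_i\big(2\,Su(x)^2\big)_i^{1/4}\le2^{1/4}\sqrt{n\,r(0)}.$$
Therefore
$$\Phi_Z(x)\le\Psi(x)\le4n\sqrt{\frac{\mu}{1+\rho}}. \tag{23}$$

*Conclusion.* By (3) and (17), $\Psi(0)\ge\kappa\sqrt{1-\theta}\,n$ and $\Psi(\mathbf 1)\le\mu\Psi(0)$. Choose $Z$ large, and then $\ell$ and a small $\theta$, so that (23) is valid and
$$\Phi_Z(0)\ge(\kappa-\varepsilon/4)n,\qquad8\sqrt{\mu/\varepsilon}+4\sqrt\theta\le\varepsilon/2.$$
Let $j$ be the first index with $\rho_j\ge-1+\varepsilon/4$. It exists because $|\rho_N|\le1/2$. Since $j\ge2$, we have $|\rho_j|\ge(1-\varepsilon/4)/\gamma$. So the first term of (6) is at most $-(\kappa/\gamma-\varepsilon/2)n$. By (23), the other two terms add up to at most $\varepsilon n/2$. □

**Remark.** For $\Phi_Z$, the proof needs slow increase only while the parameter passes through the critical value $-1$. Afterwards the iterates are almost feasible, and the speed no longer matters.

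In the second algorithm the shape of the penalty changes as well. A *profile* is a function $w:[0,T]\times\mathbb R\to[0,\infty)$ that vanishes for $|\xi|\ge1$ and is continuous together with all its derivatives in $\xi$. Given a Brownian motion $B$, consider the equation $dM_t=w(t,M_t)\,dB_t$. For the solution with $M_0=0$, define
$$\mathcal E(w)=\int_0^T\mathbb E[w(t,M_t)]\,\sqrt{\mathbb E[w(t,M_t)^2]}\;dt.$$
Up to a change of time, this is the objective of the stochastic control problem in [10].

For $\eta>0$ and $t\le\tau\le T$, put
$$u_{t,\tau}(\xi)=\mathbb E[w(\tau,M_\tau)\mid M_t=\xi],\qquad v_{t,\tau}(\xi)=\eta^2+\mathbb E[w(\tau,M_\tau)^2\mid M_t=\xi],$$
$$\Psi_t(x)=\int_t^TR_{u_{t,\tau},\,v_{t,\tau}}(x)\,d\tau.$$
Then $\Psi_t\ge0$ vanishes at the binary points, and $\Psi_T=0$. As in the method of conditional expectations, the diffusion serves only to define these deterministic functions. Formula (17) comes from the same construction for the martingale $\mathbb E[\operatorname{sign}B_1\mid B_s]$, which also underlies the rounding scheme of Eldan and Naor [12].

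**Algorithm 2.2**

Let a profile $w$, numbers $\eta>0$ and $\theta\in(0,1/2]$, and parameters $0=t_1<\dots<t_{N+1}=T$ be given. Set $x^0=0$.

**Step 1.** For $k=1,\dots,N$, compute $x^k\in\Omega$ satisfying (4) and (5) with $f-\Psi_{t_k}$ in place of $L_{\rho_k}$.

**Step 2.** Round $x^N$ to $\hat x$ as in Algorithm 2.1.

**Theorem 2.3.** *For every profile $w$ and every $\varepsilon>0$ there exist $\eta,\delta,\theta$ and $\ell$ with the following property. Under A$(\theta,\ell)$, every run of Algorithm 2.2 with $t_{k+1}-t_k\le\delta$ for all $k$ satisfies*
$$f(\hat x)\le-(\mathcal E(w)-\varepsilon)n.$$

*Proof.* The functions $u_{t,\tau}$, $v_{t,\tau}$ and their first two derivatives in $\xi$ are jointly continuous in $(t,\tau,\xi)$. Both functions solve Kolmogorov's backward equation $\partial_th=-\frac12w(t,\cdot)^2h''$; see [13, Chapter 5].

Let $\Delta(t,\tau)$ be the corresponding vector (15). Put $D=-\int_t^T\Delta(t,\tau)\,d\tau$ and $w_i=w(t,x_i)$. By (16),
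$$\partial_t\Psi_t(x)=\frac12\sum_iw_i^2D_i-\sum_iw_i\Big(\sum_jS_{ij}(w_j^2+\eta^2)\Big)^{1/2}. \tag{24}$$

Let $\varepsilon'=\varepsilon/(6T)$, $\bar w=\max\{1,\sup w\}$ and $\eta=\varepsilon'/(2\bar w)$. The last sum in (24) is then at most $Q(w(t,x))+\varepsilon'n$.

Take $(t,x)=(t_k,x^k)$. By (5) and Lemma 2.3, condition (8) holds with diagonal $D$ and a constant $K$ that depends only on $w$ and $\eta$. The vector $w(t,x)/\bar w$ is supported on $F(x)$. Lemma 2.2, with error $2\varepsilon'/\bar w^2$, gives
$$\frac12\sum_iw_i^2D_i\ge Q(w(t,x))-\varepsilon'n.$$
Hence $\partial_t\Psi_t(x^k)\ge-2\varepsilon'n$ at $t=t_k$.

By (7), (15) and $v_{t,\tau}\ge\eta^2$, the right side of (24), divided by $n$, has a modulus of continuity in $t$ that depends only on $w$ and $\eta$. So, for small $\delta$, we have $\partial_t\Psi_t(x^k)\ge-3\varepsilon'n$ throughout $[t_k,t_{k+1}]$. Together with (4), this gives
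$$(f-\Psi_{t_{k+1}})(x^k)\le(f-\Psi_{t_k})(x^{k-1})+3\varepsilon'(t_{k+1}-t_k)n.$$
Adding over $k$, we obtain $f(x^N)\le-\Psi_0(0)+\varepsilon n/2$.

Finally, $\Psi_0(0)\ge\sqrt{1-\theta}\,\mathcal E(w)\,n$, and rounding costs at most $4\sqrt\theta\,n$. The result follows for small $\theta$. □

## 3 Consequences and comparisons

### 3.1 The increasing factor

The dependence on $\gamma$ in Theorem 2.2 is not an artifact of the proof. We show this for the bisection of a $d$-regular graph with adjacency matrix $A$, which is the balanced case of (1) with $W=A/\sqrt d$.

**Theorem 3.1.** *Let $\gamma\ge2$, $\varepsilon\in(0,1/2)$ and $\rho_1=-3/2$, and let $\Phi$ be $\Phi_0$ or $\Phi_Z$. For every sufficiently large $d$ there are arbitrarily large $d$-regular graphs whose bisection problem admits a run of Algorithm 2.1 with*
$$f(\hat x)\ge-\Big(\frac3{2\gamma}+\varepsilon\Big)n.$$
*In this run every $x^k$ is a strict local minimizer of its subproblem, and the only move follows a steepest descent trajectory.*

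*Proof.* Write $d=d_1+d_2$ in such a way that $\lambda=(d_1-d_2)/\sqrt d$ lies in $(3/\gamma,\,3/\gamma+2\varepsilon)$. By Friedman's theorem [14], for all large even $m$ there are $d_i$-regular graphs on $m$ vertices whose nontrivial eigenvalues have modulus at most $2\sqrt{d_i}$. Let $A_1,A_2$ be their adjacency matrices, and set
$$A=\begin{pmatrix}A_1&A_2\\A_2&A_1\end{pmatrix},\qquad y=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}.$$
Then $Wy=\lambda y$. All eigenvalues of $W$ on $\mathbf 1^\perp$ are at most $\max\{\lambda,2\sqrt2\}<3$.

For both penalties, $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)=-2I$. For $\Phi_Z$ this follows from (20), because at the origin $H=0$ and all $D_i$ are equal. Thus $x^1=0$ is a strict local minimizer of $L_{\rho_1}$ on $\Omega$.

Since the graph is regular, $\nabla\Phi(ty)=-\psi(t)y$ for $t\in[0,1]$, with a scalar function $\psi$. We claim that $\psi(t)\le2t$. For $\Phi_0$, equality holds. For $\Phi_Z$, let $z$ be associated to $t$. Then (17) and (19) give
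$$\psi(t)=\frac z\beta\int_0^1\frac{2+s}{1+s}\,\omega(s)\,e^{-z^2/(2+2s)}\,ds\le\frac{2z}\beta\,e^{-z^2/4}.$$
Jensen's inequality gives $t\ge\beta^{-1}ze^{-z^2/6}$, which proves the claim.

For $k\ge2$ we have $2|\rho_k|\le3/\gamma<\lambda$. Therefore
$$-\nabla L_{\rho_k}(ty)=\big(\lambda t-|\rho_k|\psi(t)\big)y$$
is a positive multiple of $y$ for $0<t\le1$. The segment from $0$ to $y$ is thus a steepest descent trajectory, and $y$ is a strict local minimizer. Take $x^k=y$ for all $k\ge2$. Then $f(\hat x)=-\lambda n/2$. □

For large $d$ and $n$, Theorem 2.2 applies to these same graphs. With $\Phi_Z$ and suitable parameters, every run with $\gamma=2$ has gain above $0.38$, whereas some run with $\gamma=10$ has gain below $0.16$. This separates the worst cases over admissible solvers. It does not say that every solver performs badly with $\gamma=10$.

### 3.2 Random problems

Let the entries $W_{ij}$, $i<j$, be independent $N(0,1/n)$ variables. This is the Sherrington–Kirkpatrick model. Let $f_{\min}$ be the minimum of $f$ on $\{-1,1\}^n$. By the Parisi formula [4, 23], $-f_{\min}/n$ converges in probability to
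$$P_*=\min_\zeta\Big\{G(0,0)-\frac12\int_0^1t\,\zeta(t)\,dt\Big\}.$$
Here $\zeta$ ranges over the nonnegative, nondecreasing, integrable functions on $[0,1)$, and $G$ solves
$$G_t+\tfrac12\big(G_{yy}+\zeta G_y^2\big)=0,\qquad G(1,y)=|y|.$$
Numerical evaluation gives $P_*\approx0.7632$ [8].

The *no-overlap-gap hypothesis* says that the minimizer $\zeta$ is strictly increasing. We assume it only where this is stated. We use the following facts about the minimizer, from [10].

1. The function $G$ is even and convex in $y$, with $G\ge|y|$ and $|G_y|\le1$. For $T<1$, its $y$-derivatives of positive order are bounded and continuous on $[0,T]\times\mathbb R$.
2. If $dY_t=\zeta(t)G_y(t,Y_t)\,dt+dB_t$ and $Y_0=0$, then $G_y(t,Y_t)=\int_0^tG_{yy}(s,Y_s)\,dB_s$.
3. Under the hypothesis, $\mathbb E[G_{yy}(t,Y_t)^2]=1$ for $t<1$, and $\int_0^1\mathbb E[G_{yy}(t,Y_t)]\,dt=P_*$.

**Lemma 3.1.** *Under the no-overlap-gap hypothesis, for every $\varepsilon>0$ there is a profile $w$ with $\mathcal E(w)\ge P_*-\varepsilon$.*

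*Proof.* The function $h=G_{yy}\ge0$ satisfies $h_t+\frac12h_{yy}+\zeta G_yh_y=-\zeta h^2\le0$. It does not vanish identically at any time, because $G\ge|y|$. By the strong maximum principle, $G_{yy}>0$ for $t<1$. Thus $G_y(t,\cdot)$ is a diffeomorphism onto an open subinterval of $(-1,1)$.

Fix $T<1$ and $R>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[-R,R]$. For $t\le T$, define
$$w(t,G_y(t,y))=\chi(y)\,G_{yy}(t,y),$$
and put $w=0$ elsewhere. By fact 1, $w$ is a profile.

By fact 2 and pathwise uniqueness, $M_t=G_y(t,Y_t)$ until $|Y_t|$ reaches $R$. Bounded convergence and fact 3 give $\mathcal E(w)\to\int_0^T\mathbb E[G_{yy}(t,Y_t)]\,dt$ as $R\to\infty$. Now let $T\to1$. □

**Corollary 3.1.** *Consider the Sherrington–Kirkpatrick model and let $\varepsilon>0$. There are parameters, independent of $n$, such that with probability tending to one every run of Algorithm 2.1 with $\Phi_Z$ satisfies*
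$$f(\hat x)/f_{\min}\ge\kappa/P_*-\varepsilon.$$
*Under the no-overlap-gap hypothesis, the same holds for Algorithm 2.2 with the bound $1-\varepsilon$.*

*Proof.* For fixed $\theta$, the magnitudes $|W_{ij}|$ satisfy the first part of Assumption A with probability tending to one. Conditionally on them, case (b) holds. Apply Theorem 2.2 with $\gamma$ close to $1$, or Theorem 2.3 with Lemma 3.1. □

Numerically, $\kappa/P_*$ exceeds $0.999$. For matrices with off-diagonal entries $\pm n^{-1/2}$, case (b) also shows that the gain $\kappa-\varepsilon$ survives adversarial changes of a small constant fraction of the signs.

### 3.3 Graph partitioning

The last result concerns simple graphs and involves no randomness.

**Theorem 3.2.** *For every $\varepsilon>0$ there exist $d_0$ and $\ell$ such that every $d$-regular graph on $n$ vertices with $d\ge d_0$ has the following properties.*

1. *If $n$ is even and $n\ge d^{\ell/2}$, the graph has a bisection with at most $n\big(d/4-(\kappa-\varepsilon)\sqrt d/2\big)$ edges.*
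2. *If the graph has no odd cycle of length at most $\ell$, it has a cut with at least $n\big(d/4+(\kappa-\varepsilon)\sqrt d/2\big)$ edges.*

*With suitable parameters, every run of Algorithm 2.1 returns such a partition. Under the no-overlap-gap hypothesis, both statements hold with $P_*$ in place of $\kappa$, using Algorithm 2.2. Neither holds with a constant larger than $P_*$.*

*Proof.* For the first statement, take $W=A/\sqrt d$ in the balanced case. Its entries are nonnegative and $\|W\|=\sqrt d$. A feasible point $x$ cuts $nd/4+\sqrt d\,f(x)/2$ edges.

For the second statement, take $W=-A/\sqrt d$ on the box. Every closed walk of length at most $\ell$ in the graph has even length, and hence positive product. A binary point $x$ cuts $nd/4-\sqrt d\,f(x)/2$ edges.

In both cases Assumption A$(\theta,\ell)$(a) holds once $d\ge1/\theta$. Apply Theorem 2.2 with $\gamma$ close to $1$, or Theorem 2.3 with Lemma 3.1.

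For the last assertion, consider a random $d$-regular graph as $n\to\infty$. By [9], with probability tending to one its minimum bisection and its maximum cut have, respectively,
$$n\big(d/4-P_*\sqrt d/2+o(\sqrt d)\big)\quad\text{and}\quad n\big(d/4+P_*\sqrt d/2+o(\sqrt d)\big)$$
edges. For fixed $d$ and $\ell$, its girth exceeds $\ell$ with probability bounded away from zero. □

## 4 Conclusions

For the binary quadratic problems covered by Assumption A, the speed of the penalty update determines what a local solver is guaranteed to achieve. With the penalty function (17), the worst-case gain is of order $1/\gamma$. As $\gamma\to1$, the guarantee comes within 0.1% of the numerical value of the global optimum for Gaussian instances. The proof uses only descent and an approximate second-order condition, so it also applies to deterministic graphs with many short cycles.

The results are asymptotic. We have not estimated practical values of $\theta$ and $\ell$, and we report no numerical experiments. The step from $\kappa$ to $P_*$ rests on the no-overlap-gap hypothesis. We do not know whether the classical penalty, or the Augmented Lagrangian used in [5], comes equally close to the global minimum under slow increase.
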